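\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lin}{\phi_{\mathtt{Lin}}}
\newcommand{\Relu}{\phi_{\mathtt{ReLU}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{One Bracket Is Enough:\\ A Short Proof of Completeness for Momentum Conservation Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-layer linear network trained by a momentum flow conserves a family of angular momenta. Marcotte, Gribonval and Peyr\'e proved that it has no other independent conservation law, by constructing a Lie algebra of vector fields in many successive stages and applying the Frobenius theorem. We give a short, self-contained proof of their theorem. A conservation law defines an infinitesimal motion of the weights and their velocities. One Poisson bracket identity shows that this motion preserves inner products between rows. The motion is therefore a rotation, and the law has the gradient of an angular momentum. The argument covers all widths and all $\mathcal{C}^1$ laws. It also removes the full-rank hypothesis, requires only continuous damping, and settles the small widths that the original statement leaves out.
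\end{abstract}

\section{Introduction}

A quantity that stays constant during training, whatever the data, records what a network retains from its initialization. Checking a proposed quantity takes one differentiation. The difficult part is to prove that a list of such quantities is complete.

\paragraph{Completeness for gradient flows.}
Gradient flows of linear and ReLU networks conserve the balance between consecutive layers \citep{arora,du}. \citet{abide} expressed the number of independent laws through a generated Lie algebra, and deduced completeness for two layers. \citet{nguyen} obtain completeness results for other architectures by relating laws to symmetries. \citet{yi} treat deep networks, and also classify the laws of discrete gradient, heavy ball and Nesterov iterations.

\paragraph{Completeness for momentum flows.}
For second-order dynamics, Noether's theorem turns rotations of a hidden layer into conserved angular momenta \citep{gluch,tanaka,momentum}. The main theorem of \citet{momentum}, recalled below as Theorem~\ref{thm:MGP}, counts all the laws of a two-layer linear network. Their proof (Appendix~H of that paper) is the only one we know. It enlarges the relevant space of vector fields to allow smooth coefficients, and reaches the generated Lie algebra through nested families of block matrices, going up to the eighth iterate of the bracket. It then computes the dimension of a kernel column by column, and concludes with the Frobenius-type theorem of \citet{abide}. A separate count (their Appendix~G) shows that the angular momenta attain the resulting number.

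\paragraph{Tools from mechanics.}
Our ingredients are classical. A first integral of a Hamiltonian system generates a symmetry, and first integrals are closed under Poisson brackets \citep{arnold}. The product $\langle\nabla\psi,\nabla\xi\rangle$ that drives our proof is the Beltrami bracket. It is the form taken on potentials by the symmetric product of control theory \citep{crouch,lewis,cortes}. At full rank, our linear algebra lemma is an infinitesimal version of the duality between the orthogonal and symplectic groups \citep{kks,skerritt}. Following force-free trajectories is the idea behind Theorem~2.1 of \citet{momentum}, where it describes the time dependence of laws but plays no role in completeness. The symplectic structure of heavy ball training is also used by \citet{zhang}, to study convergence.

\paragraph{Contributions.}
We combine these tools into a \textbf{short proof of the full theorem} of \citet{momentum}, which uses none of their lemmas. A \textbf{single bracket computation}, valid for any polynomial reparametrization (Proposition~\ref{prop:product}), replaces the construction of the Lie algebra. The upper and lower bounds then come from the same linear algebra lemma, so that \textbf{neither the Frobenius theorem nor a second count is needed}. Beyond the chain rule, we use only integration by parts, the Jacobi identity and the rank normal form of a matrix. The proof gives the \textbf{number of laws at every point and for all widths} (Theorem~\ref{thm:main}), and it carries over to two-layer ReLU networks with biases (Corollary~\ref{cor:relu}).

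\section{Momentum Flows and Their Conservation Laws}

We first fix the setting and state the theorem to be proved.

\paragraph{Notations.} Matrices carry the inner product $\langle M,M'\rangle=\operatorname{Tr}(M^\top M')$, and $(M;M')$ is their vertical concatenation. The space of skew-symmetric $r\times r$ matrices is denoted $\mathcal{A}_r$.

\subsection{The dynamics}

Let $\tau$ be a continuous function on an open interval $I$. The momentum flow of a cost $\mathcal{E}$ on $\R^D$ is
\begin{equation}\label{eq:flow}
\ddot\theta+\tau(t)\dot\theta=-\nabla\mathcal{E}(\theta).
\end{equation}
A constant $\tau$ gives the heavy ball flow \citep{polyak}, and $\tau(t)=3/t$ gives the Nesterov flow \citep{su}. The cost depends on $\theta$ through a polynomial reparametrization $\phi=(\phi_1,\dots,\phi_d)$. The force $-\nabla\mathcal{E}$ is thus a combination of the $\nabla\phi_i$, with coefficients set by the data.

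\subsection{Conservation laws}

The next definition spells out Definitions~2.17 and~3.6 of \citet{momentum}, on an arbitrary open domain.

\begin{definition}\label{def:law}
A $\mathcal{C}^1$ function $h(t,\theta,\dot\theta)$ on an open subset of $I\times\R^D\times\R^D$ is a \emph{conservation law of $\phi$} if
\begin{align}
\partial_t h+\langle\nabla_\theta h,\dot\theta\rangle-\tau(t)\langle\nabla_{\dot\theta}h,\dot\theta\rangle&=0,\label{eq:drift}\\
\langle\nabla_{\dot\theta}h,\nabla\phi_i(\theta)\rangle&=0,\qquad 1\le i\le d.\label{eq:force}
\end{align}
Laws are \emph{independent} on an open set if their gradients are linearly independent at each of its points. There are \emph{exactly $K$ independent laws near $\alpha_0$} if some neighborhood of $\alpha_0$ carries $K$ independent laws and none carries $K+1$.
\end{definition}

\begin{example}[Two-layer linear networks]\label{ex:linear}
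Let $\theta=(U;V)$ with $U\in\R^{n\times r}$ and $V\in\R^{m\times r}$. The network $x\mapsto UV^\top x$ has the reparametrization $\Lin(\theta)=UV^\top$. For the squared loss and one sample $(x,y)$, the coefficients of the force are the entries of $2(y-UV^\top x)x^\top$. At any given $\theta$, this matrix can be made zero, or equal to any elementary matrix. Hence \eqref{eq:drift} and \eqref{eq:force} say exactly that $h$ is constant along \eqref{eq:flow} for every data set.
\end{example}

\begin{theorem}[{\citealp[Theorem~4.3]{momentum}}]\label{thm:MGP}
Let $\alpha_0=(t_0,U,V,\dot U,\dot V)$ be such that $(U;V;\dot U;\dot V)$ has full rank $k=\min(r,2(n+m))$. The exact number of independent conservation laws of $\Lin$ near $\alpha_0$ is
\begin{itemize}
\item $k(2r-1-k)/2$ if $(n,m)\neq(1,1)$;
\item $4r-6$ if $n=m=1$ and $r\ge4$.
\end{itemize}
\end{theorem}

\section{From Conservation Laws to Invariances}\label{sec:general}

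Noether's theorem goes from an invariance to a law. We go in the opposite direction, and ask what an unknown law must leave invariant. Throughout this section, $h$ is a law of $\phi$ defined near $\alpha_0=(t_0,\theta_0,p_0)$.

\subsection{Removing time and damping}

Set
\[
\rho(t)=\exp\int_{t_0}^t\tau,\qquad \sigma(t)=\int_{t_0}^t\frac1\rho .
\]
The solution of $\ddot\theta+\tau\dot\theta=0$ with position $\theta$ and velocity $p$ at time $t_0$ is $\theta+\sigma(t)p$, and its velocity is $p/\rho(t)$. By \eqref{eq:drift}, $h$ is constant along it. Choose an open interval $J\ni t_0$ and an open ball $\Omega$ centered at $(\theta_0,p_0)$, small enough for these trajectories to stay in the domain of $h$. Then
\begin{equation}\label{eq:free}
f(\theta,p):=h(t_0,\theta,p)=h\bigl(t,\ \theta+\sigma(t)p,\ p/\rho(t)\bigr)\qquad\text{for } t\in J,\ (\theta,p)\in\Omega .
\end{equation}

\subsection{Building invariants}

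The Poisson bracket of two functions of $(\theta,p)$ is
\[
\{F,G\}=\langle\nabla_\theta F,\nabla_pG\rangle-\langle\nabla_pF,\nabla_\theta G\rangle .
\]
In particular, $\{F,f\}$ is the derivative of $F$ along the continuous vector field
\begin{equation}\label{eq:Y}
Y=(\nabla_pf;\,-\nabla_\theta f),
\end{equation}
which is the infinitesimal motion defined by the law $h$.

\begin{definition}
A polynomial $F(\theta,p)$ is \emph{invariant} if $\{F,f\}=0$ on $\Omega$. A polynomial $\psi(\theta)$ is \emph{admissible} if $\psi^s(\theta,p):=\psi(\theta+sp)$ is invariant for every $s\in\R$.
\end{definition}

Both classes are vector spaces. The first is also closed under brackets. This is Poisson's theorem, which we prove in Appendix~\ref{app:poisson} because $f$ is only $\mathcal{C}^1$.

\begin{lemma}\label{lem:poisson}
If $F$ and $G$ are invariant, then so is $\{F,G\}$.
\end{lemma}

We apply this lemma to just one bracket:
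\begin{equation}\label{eq:bracket}
\{\psi^s,\xi^{s'}\}=(s'-s)\,\bigl\langle\nabla\psi(\theta+sp),\nabla\xi(\theta+s'p)\bigr\rangle .
\end{equation}
It yields the following rule (see Appendix~\ref{app:product}).

\begin{proposition}\label{prop:product}
Each $\phi_i$ is admissible. If $\psi$ and $\xi$ are admissible, then
\begin{equation}\label{eq:twotimes}
\bigl\langle\nabla\psi(\theta+sp),\nabla\xi(\theta+s'p)\bigr\rangle\quad\text{is invariant for all } s,s'\in\R .
\end{equation}
In particular, $\psi\ast\xi:=\langle\nabla\psi,\nabla\xi\rangle$ is admissible.
\end{proposition}

\begin{example}
In Example~\ref{ex:linear}, take $n=2$ and $m=1$, so that $\theta$ has rows $u_1,u_2,v\in\R^r$. The cost involves only $\langle u_1,v\rangle$ and $\langle u_2,v\rangle$. Yet $\langle u_1,u_2\rangle=\langle u_1,v\rangle\ast\langle u_2,v\rangle$ is admissible too.
\end{example}

\section{Completeness for Two-Layer Networks}

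\subsection{Linear networks}

To treat both cases of Theorem~\ref{thm:MGP} together, we arrange positions and velocities into \emph{blocks} $Z_\beta=(Q_\beta;P_\beta)$, each with $r$ columns.
\begin{itemize}
\item If $(n,m)\ne(1,1)$, there is one block, with $Q=(U;V)$ and $P=(\dot U;\dot V)$.
\item If $n=m=1$, there are two blocks, with $Q_\pm=(U\pm V)/\sqrt2$ and $P_\pm=(\dot U\pm\dot V)/\sqrt2$.
\end{itemize}
In the second case the change of coordinates is orthogonal, so all the formulas above keep their form, and
\begin{equation}\label{eq:scalar}
\Lin=\tfrac12\bigl(\|Q_+\|^2-\|Q_-\|^2\bigr).
\end{equation}
The known laws \citep[Theorem~4.1]{momentum} are the angular momenta of the blocks:
\begin{equation}\label{eq:hA}
h_A=\rho(t)\sum_\beta\langle P_\beta,Q_\beta A_\beta\rangle,\qquad A=(A_\beta)_\beta,\quad A_\beta\in\mathcal{A}_r .
\end{equation}

Two facts show that this list is complete. The first, proved in Appendix~\ref{app:gram}, is that the motion defined by any law preserves the Gram matrix of the rows of each block.

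\begin{proposition}\label{prop:gram}
For every law of $\Lin$ and every block $\beta$, the entries of $Z_\beta Z_\beta^\top$ are invariant.
\end{proposition}

The second, proved in Appendix~\ref{app:rigid}, is that such a motion is at each point an infinitesimal rotation. We write
\[
\nu(k):=k(2r-1-k)/2 .
\]

\begin{lemma}\label{lem:rigid}
Let $Z_0\in\R^{N\times r}$ have rank $k$. The space $Z_0\mathcal{A}_r=\{Z_0A:A\in\mathcal{A}_r\}$ has dimension $\nu(k)$. If a continuous map $Y$ with values in $\R^{N\times r}$ satisfies $Y(Z)Z^\top+ZY(Z)^\top=0$ for all $Z$ near $Z_0$, then $Y(Z_0)\in Z_0\mathcal{A}_r$.
\end{lemma}

Together they give the result (see Appendix~\ref{app:main}).

\begin{theorem}\label{thm:main}
Let $n,m,r\ge1$, let $\alpha_0$ be any point, and let $k_\beta$ be the rank of $Z_\beta$ at $\alpha_0$.
\begin{enumerate}
\item[(a)] Each $h_A$ is a conservation law of $\Lin$.
\item[(b)] Every law $h$ of $\Lin$ defined near $\alpha_0$ satisfies $\nabla h(\alpha_0)=\nabla h_A(\alpha_0)$ for some $A$.
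\item[(c)] There are exactly $\sum_\beta\nu(k_\beta)$ independent laws near $\alpha_0$, and they can be chosen among the $h_A$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:MGP} is a special case of (c). If $(n,m)\neq(1,1)$, the number is $\nu(k)$. If $n=m=1$ and $r\ge4$, full rank means that the four rows $U,V,\dot U,\dot V$ are linearly independent. Then $k_+=k_-=2$, and the number is $2\nu(2)=4r-6$.

\subsection{ReLU networks}

The network $x\mapsto\sum_ju_j\max(\langle v_j,x\rangle+b_j,0)+c$, with $u_j,c\in\R^n$, $v_j\in\R^m$ and $b_j\in\R$, has the reparametrization $\Relu=\bigl((u_jv_j^\top,u_jb_j)_j,c\bigr)$. \citet[Section~4.2]{momentum} deduce from their theorem that it has no law when there are no biases, and they test the case with biases by symbolic computation. Our argument covers both cases (see Appendix~\ref{app:relu}).

\begin{corollary}\label{cor:relu}
With or without biases, every conservation law of $\Relu$ is locally constant.
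\end{corollary}

\section*{Conclusion}

The completeness of the angular momenta rests on one closure property: the inner product of the gradients of two admissible polynomials is admissible. This also explains the exceptional case $n=m=1$. Three rows are needed to isolate the squared norm of each row. With only two, their sum and their difference can rotate separately. Proposition~\ref{prop:product} holds at any depth, but we have worked out its consequences only for two layers and the Euclidean metric.

\appendix

\section{Proof of Lemma~\ref{lem:poisson}}\label{app:poisson}

The operator $\{F,\cdot\}$ is the derivative along the divergence-free field $(-\nabla_pF;\nabla_\theta F)$. Integration by parts therefore gives $\int w\{F,f\}=-\int f\{F,w\}$ for every $w\in\mathcal{C}_c^\infty(\Omega)$. So $F$ is invariant if and only if $\int f\{F,w\}=0$ for all such $w$. If $F$ and $G$ are invariant, the Jacobi identity gives
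\[
\int f\,\{\{F,G\},w\}=\int f\,\{F,\{G,w\}\}-\int f\,\{G,\{F,w\}\}=0,
\]
because $\{G,w\}$ and $\{F,w\}$ again belong to $\mathcal{C}_c^\infty(\Omega)$. \qed

\section{Proof of Proposition~\ref{prop:product}}\label{app:product}

We have $\nabla_\theta\psi^s=\nabla\psi(\theta+sp)$ and $\nabla_p\psi^s=s\nabla\psi(\theta+sp)$. Hence, for any $\mathcal{C}^1$ function $G$,
\begin{equation}\label{eq:key}
\{\psi^s,G\}=\bigl\langle\nabla\psi(\theta+sp),\ \nabla_pG-s\nabla_\theta G\bigr\rangle .
\end{equation}

First take $G=f$ and $s=\sigma(t)$, with $t\in J$. Differentiating \eqref{eq:free} gives
\[
\nabla_pf-s\nabla_\theta f=\rho(t)^{-1}\,\nabla_{\dot\theta}h\bigl(t,\theta+sp,p/\rho(t)\bigr),
\]
so $\{\phi_i^s,f\}=0$ on $\Omega$ by \eqref{eq:force}. At each point of $\Omega$, this bracket is a polynomial in $s$. It vanishes on the open interval $\sigma(J)$, hence for all $s$. Thus $\phi_i$ is admissible.

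Next take $G=\xi^{s'}$, for which \eqref{eq:key} becomes \eqref{eq:bracket}. Lemma~\ref{lem:poisson} gives \eqref{eq:twotimes} for $s\ne s'$, and letting $s'\to s$ gives it for $s=s'$. This last case says that $\psi\ast\xi$ is admissible. \qed

\section{Proof of Proposition~\ref{prop:gram}}\label{app:gram}

Let $q_1,\dots,q_{n+m}$ be the rows of the matrices $Q_\beta$, let $p_1,\dots,p_{n+m}$ be the corresponding rows of the $P_\beta$, and put $\gamma_{ij}=\langle q_i,q_j\rangle$. We first show that $\gamma_{ij}$ is admissible whenever $i$ and $j$ lie in the same block.

\emph{Case $(n,m)\neq(1,1)$.} For distinct $i,j,l$,
\[
\gamma_{il}\ast\gamma_{lj}=\gamma_{ij},\qquad \gamma_{ij}\ast\gamma_{ij}=\gamma_{ii}+\gamma_{jj}.
\]
If one of $i,j$ is a row of $U$ and the other a row of $V$, then $\gamma_{ij}$ is an entry of $\Lin$, so it is admissible. If $i\ne j$ are rows of the same factor, use the first identity with a row $l$ of the other factor. The second identity then makes $\gamma_{ii}+\gamma_{jj}$ admissible for all $i\neq j$. As there are at least three rows, so is
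\[
2\gamma_{ii}=(\gamma_{ii}+\gamma_{jj})+(\gamma_{ii}+\gamma_{ll})-(\gamma_{jj}+\gamma_{ll}).
\]

\emph{Case $n=m=1$.} Here $q_1=Q_+$ and $q_2=Q_-$. By \eqref{eq:scalar}, $2\Lin=\gamma_{11}-\gamma_{22}$ and $\Lin\ast\Lin=\gamma_{11}+\gamma_{22}$. So $\gamma_{11}$ and $\gamma_{22}$ are admissible.

\emph{Both cases.} For $i,j$ in the same block, possibly equal, apply \eqref{eq:twotimes} to $\psi=\gamma_{ii}$ and $\xi=\gamma_{ij}$. After division by $2(1+\delta_{ij})$, it says that
\[
\langle q_i+sp_i,\ q_j+s'p_j\rangle
\]
is invariant for all $s,s'$. The coefficients of $1,s,s',ss'$ are therefore invariant. They are $\langle q_i,q_j\rangle$, $\langle p_i,q_j\rangle$, $\langle q_i,p_j\rangle$ and $\langle p_i,p_j\rangle$, which are the entries of $Z_\beta Z_\beta^\top$. \qed

\section{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}

For invertible matrices $L$ and $R$, replace $(Z,Y,A)$ by $(LZR,\ LYR^{-\top},\ R^{-1}AR^{-\top})$. This preserves the skew-symmetry of $A$ and of $YZ^\top$, and it transforms $ZA$ in the same way as $Y$. We may therefore assume that
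\[
Z_0=\begin{pmatrix}\mathrm{Id}_k&0\\0&0\end{pmatrix},\qquad\text{and we write}\qquad
Y(Z_0)=\begin{pmatrix}Y_{11}&Y_{12}\\Y_{21}&Y_{22}\end{pmatrix}.
\]
The space $Z_0\mathcal{A}_r$ consists of the matrices $\left(\begin{smallmatrix}A_{11}&A_{12}\\0&0\end{smallmatrix}\right)$ with $A_{11}$ skew and $A_{12}$ arbitrary. Its dimension is $k(k-1)/2+k(r-k)=\nu(k)$.

Since $Y(Z_0)Z_0^\top=\left(\begin{smallmatrix}Y_{11}&0\\Y_{21}&0\end{smallmatrix}\right)$ is skew, $Y_{11}$ is skew and $Y_{21}=0$. If $Z_0$ has full rank, the block $Y_{22}$ is empty and we are done.

Otherwise, let $Z_\epsilon=\left(\begin{smallmatrix}\mathrm{Id}_k&0\\0&\epsilon Y_{22}\end{smallmatrix}\right)$ for small $\epsilon\neq0$. The lower right block of $Y(Z_\epsilon)Z_\epsilon^\top$ is skew, so its trace $\epsilon\langle Y(Z_\epsilon)_{22},Y_{22}\rangle$ is zero. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $Y_{22}=0$. \qed

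\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{(a)} Differentiating \eqref{eq:hA} gives
\begin{equation}\label{eq:gradhA}
\partial_th_A=\tau h_A,\qquad \bigl(\nabla_{P_\beta}h_A;\,-\nabla_{Q_\beta}h_A\bigr)=\rho\,Z_\beta A_\beta .
\end{equation}
The left side of \eqref{eq:drift} is thus $\tau h_A-\rho\sum_\beta\langle P_\beta A_\beta,P_\beta\rangle-\tau h_A$, which vanishes because each $A_\beta$ is skew. Each entry of $\Lin$ is a linear combination of entries of the matrices $Q_\beta Q_\beta^\top$. The derivative of $Q_\beta Q_\beta^\top$ in the direction $Q_\beta A_\beta$ is $Q_\beta(A_\beta+A_\beta^\top)Q_\beta^\top=0$, which proves \eqref{eq:force}.

\textbf{(b)} Let $Y_\beta=(\nabla_{P_\beta}f;-\nabla_{Q_\beta}f)$ be the blocks of the field \eqref{eq:Y}. By Proposition~\ref{prop:gram}, the derivative of $Z_\beta Z_\beta^\top$ along this field vanishes:
\[
Y_\beta Z_\beta^\top+Z_\beta Y_\beta^\top=0\quad\text{on }\Omega .
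\]
Apply Lemma~\ref{lem:rigid} to each block, holding any other variables fixed. It gives $A_\beta\in\mathcal{A}_r$ with $Y_\beta=Z_\beta A_\beta$ at $(\theta_0,p_0)$. By \eqref{eq:gradhA} and $\rho(t_0)=1$, the laws $h$ and $h_A$ have the same derivatives in $\theta$ and $\dot\theta$ at $\alpha_0$. By \eqref{eq:drift}, their time derivatives also agree there.

\textbf{(c)} By \eqref{eq:gradhA} and \eqref{eq:drift}, the linear map $A\mapsto\nabla h_A(\alpha_0)$ has the same kernel as $A\mapsto(Z_\beta A_\beta)_\beta$, with the blocks evaluated at $\alpha_0$. By Lemma~\ref{lem:rigid}, its image has dimension $K=\sum_\beta\nu(k_\beta)$. By (b), this image contains the gradient at $\alpha_0$ of every law, so no neighborhood of $\alpha_0$ carries $K+1$ independent laws. Conversely, choose $K$ laws $h_A$ whose gradients at $\alpha_0$ form a basis of the image. By continuity, they are independent on a neighborhood of $\alpha_0$. \qed

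\section{Proof of Corollary~\ref{cor:relu}}\label{app:relu}

Let $h$ be a law of $\Relu$, let $\alpha_0$ be a point of its domain, and fix a neuron $j$. The components of $\Relu$ include those of $\Lin$ for the one-column matrices $U=u_j$ and $V=(v_j;b_j)$, or $V=v_j$ without biases. The proofs of Proposition~\ref{prop:gram} and Theorem~\ref{thm:main}(b) apply to these variables with $r=1$, since the polynomials they use do not involve the other parameters. As $\mathcal{A}_1=\{0\}$, the derivatives of $h$ at $\alpha_0$ with respect to the parameters of neuron $j$ and their velocities vanish.

If there is an output bias, each coordinate $c_i$ is admissible. Then $c_i$ and its velocity are invariant, which means that $\partial h/\partial\dot c_i=\partial h/\partial c_i=0$ at $\alpha_0$. Finally, \eqref{eq:drift} gives $\partial_th(\alpha_0)=0$. So $\nabla h$ vanishes everywhere. \qed

\end{document}
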